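# A short proof of identification in causal mediation analysis with competing events

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Gilbert, Fong and Zhang split a treatment's effect on a cause-specific cumulative incidence into a mediated, a direct and a competing-event component. Their main theorem expresses the underlying cross-world incidence through observed hazards. We give a short proof that treats all event types alike. The assumptions yield one equation for the minimum of the potential event times. Its single-world case identifies the hazards, and one integration gives the incidence. The result is an exact identity: the incidence equals their formula plus a nonnegative term due to cross-world ties. The theorem follows under the usual convention that distinct counting processes do not jump together, and an example shows that it fails without this convention. The stochastic interventional and separable effects formulas are corollaries. The same calculation also gives the influence function and, under explicit regularity conditions, the large-sample behavior of the cross-fitted estimator.

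## 1 Introduction

### 1.1 Causal mediation analysis; competing events

Mediation analysis asks how much of a treatment's effect passes through a given intermediate variable (Imai et al., 2010). Competing events open an additional route. A vaccine can alter the risk that a first infection is asymptomatic through an immune marker, through other protection against asymptomatic infection, or by changing the risk of symptomatic infection.

Deng et al. (2026a), henceforth DGFZ, separate these routes by giving the mediator and each event type its own treatment level. Their Theorem 1 identifies the resulting cumulative incidence function (CIF). We regard it as their main theorem, since it supplies both the effect decomposition and the functional that their principal estimators target.

### 1.2 Identification arguments in the presence of competing events

The closest earlier arguments are those of Deng et al. (2024), Deng et al. (2026b) and Valtanen et al. (2026). Building on Huang (2021), Deng et al. (2024) studied semi-competing risks. They converted each counterfactual hazard into an observed one through a chain of conditional probabilities, with separate chains for terminal and non-terminal events, and then applied the competing-risks formula for the incidence. Deng et al. (2026b) treated multi-state processes and passed from hazards to laws through the uniqueness theorem of Jacod (1975). Valtanen et al. (2026) worked in discrete time, with two events and no mediator, and built the cross-world outcome from the earlier of two controlled event times. Stensrud et al. (2022) and Martinussen and Stensrud (2023) obtained the analogous formula for separable effects. The proof of DGFZ appears in a supplement that we have not been able to consult, so our comparison is with the arguments just described.

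### 1.3 Our contribution

First, we prove the identification theorem from a single equation, (6) below, which holds for every event type and every treatment vector. The observed hazards come from that same equation with all treatment levels equal. There is no distinction between primary and competing events and no calculation with nested counterfactual histories. The passage from hazards to incidence uses only Fubini's theorem and the fundamental theorem of calculus. It needs no product integral, Markov property or uniqueness theorem.

Second, the proof does not have to exclude ties. It therefore determines exactly when the formula of DGFZ holds under their assumptions.

The ingredients are classical. We use latent event times, as do Valtanen et al. (2026). Equation (6) is the equality of crude and net hazards (Gail, 1975; Fleming and Harrington, 1991), and Lemma 1 is an elementary instance of Dynkin's formula (Dynkin, 1965). Our contribution is their arrangement, together with the tie term, which we have not seen elsewhere. Section 2 states the identification results, and Supplementary Material A proves them. Section 3 concerns estimation and is not used in those proofs.

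## 2 Identifying the type-specific risk

### 2.1 Notation

We observe covariates $X$, a treatment $A\in\{0,1\}$, a mediator $M$, a follow-up time $T$, and an indicator $\Delta\in\{0,1,\ldots,J\}$ of the first event's type, with $0$ for censoring. Put $N_j(s)=I(T\le s,\Delta=j)$ and $Y(s)=I(T\ge s)$. Under treatment $a$, the potential mediator is $M^a$, the censoring process is $N_0^a$, and $N_j^a$ counts a first event of type $j$. Time ranges over $(0,t^*)$, and type $k$ is of primary interest.

Let $\lambda_j(s;a,m,x)$ be the observed type-$j$ hazard given $(A,M,X)=(a,m,x)$, and let $\Lambda_j(s;a,m,x)$ be its integral. Write $P(m;a,x)$ for the conditional law of $M$ and $P(x)$ for the law of $X$.

We read infinitesimal independence statements in the usual way. The hazard of a process $N$ on a risk set $R(s)$ is the measure $dH$ satisfying
$$E[I\{R(s)\}\,dN(s)]=P\{R(s)\}\,dH(s).$$
The statement $Z(s^-)\perp dN(s)\mid R(s)$ means that the same $dH$ serves on each smaller risk set $R(s)\cap\{Z(s^-)=z\}$.

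**Assumption 1** (DGFZ, Assumption 1).

(i) $\{M^a,N_j^a(\cdot):j=0,\ldots,J\}\perp A\mid X$.

(ii) $N_0^A(s^-)\perp dN_j^A(s)\mid A,X,M^A,\sum_{l=1}^JN_l^A(s^-)=0$, for $j\ge1$.

(iii) For some $c>0$, $P(A=a\mid X)>c$ and $P\{\sum_{j=0}^JN_j^a(t^*)=0\mid A=a,M^a,X\}>c$. The laws of $M^0$ and $M^1$ given $X$ have the same null sets.

(iv) $M=M^A$, $Y(s)=I\{\sum_{j=0}^JN_j^A(s^-)=0\}$, and $dN_j(s)=\{1-N_0^A(s^-)\}\,dN_j^A(s)$ for $j\ge1$.

DGFZ express the last part of (iii) through density bounds, which they interpret as overlap. We use only the overlap.

### 2.2 Natural effects framework

For $j\ne k$, let $\widetilde N_j^{a,m}=N_j^{a,m}$ be the potential type-$j$ process under treatment $a$ and mediator value $m$. Let $\widetilde N_k^{a,m}=N_k^{a,m,\overline0}$ be the potential type-$k$ process when the competing-event status is also set to zero. Each process jumps at most once. We call its jump time $U_j^{a,m}\in(0,\infty]$ a *clock*.

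For $\overline a=(a_0,\ldots,a_J)\in\{0,1\}^{J+1}$, define
$$
U^{\overline a,m}=\min_{1\le j\le J}U_j^{a_j,m},\qquad
\kappa^{\overline a,m}=\#\{j:U_j^{a_j,m}=U^{\overline a,m}\}.
$$
The nested process of DGFZ sets $m=M^{a_0}$ and records the jump of clock $k$ unless another clock has rung strictly earlier. Their counterfactual CIF is therefore
$$
F_{k,\mathrm{nat}}^{\overline a}(t)=P\big(U_k^{a_k,M^{a_0}}=U^{\overline a,M^{a_0}}\le t\big).
$$

**Assumption 2** (DGFZ, Assumption 2). For every $\overline a$ and $m$:

(i) $\{M^{a_0},U_1^{a_1,m},\ldots,U_J^{a_J,m}\}\perp A\mid X$.

(ii) $\{U_1^{a_1,m},\ldots,U_J^{a_J,m}\}\perp M^{a_0}\mid A=a_0,X$.

(iii)–(iv) For $j\ne k$ and for $j=k$, respectively,
$$
\{\widetilde N_l^{a_l,m}(s^-):l\ne j\}\perp d\widetilde N_j^{a_j,m}(s)\ \Big|\ U_j^{a_j,m}\ge s,\ M^{a_j}=m,\ A=a_j,\ X.
$$

(v) $d\widetilde N_j^{A,M}(s)=dN_j^A(s)$ for all $j\ge1$ whenever $\sum_{l=1}^JN_l^A(s^-)=0$.

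Part (v) is the restriction of their consistency condition to event-free subjects, whose competing-event status is zero. As in DGFZ, conditional statements about variables indexed by $m$ may be evaluated at the mediator value $m$. This is automatic for a discrete mediator. For a continuous one it is the customary convention on versions of conditional laws; see Gill and Robins (2001).

Fix $t<t^*$. Abbreviate $\Lambda_j(s)=\Lambda_j(s;a_j,m,x)$ and $\Lambda=\sum_{j=1}^J\Lambda_j$, and set
$$
V_t(s)=V_t(s;m,x)=\int_s^t e^{-\{\Lambda(u)-\Lambda(s)\}}\,d\Lambda_k(u)\quad(s\le t),\qquad V_t(s)=0\quad(t<s\le\infty).
\tag{1}
$$
This function takes values in $[0,1]$. It is the type-$k$ risk that these hazards assign to a subject who is event-free at time $s$. The functional of DGFZ is the average of $V_t(0)$:
$$
\Psi^{\overline a}(t)=\iint\int_0^t\exp\Big\{-\sum_{j=1}^J\Lambda_j(s;a_j,m,x)\Big\}\,d\Lambda_k(s;a_k,m,x)\,dP(m;a_0,x)\,dP(x).
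$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\overline a$ and $0<t<t^*$,*
$$
F_{k,\mathrm{nat}}^{\overline a}(t)=\Psi^{\overline a}(t)+E\Big\{\big(\kappa^{\overline a,M^{a_0}}-1\big)\,V_t\big(U^{\overline a,M^{a_0}};M^{a_0},X\big)\Big\}.
\tag{2}
$$
*In particular, if no two of the processes $\widetilde N_j^{a_j,M^{a_0}}$ jump together, then $F_{k,\mathrm{nat}}^{\overline a}(t)=\Psi^{\overline a}(t)$.*

The last assertion is Theorem 1 of DGFZ. Absence of common jumps is part of the standard definition of a multivariate counting process (Andersen et al., 1993). DGFZ do not list it as a condition across treatment levels, but no proof can do without it.

**Remark 1** (Role of cross-world ties). The quantity inside the expectation in (2) is nonnegative. Thus $F_{k,\mathrm{nat}}^{\overline a}(t)=\Psi^{\overline a}(t)$ if and only if, almost surely, ties for the first jump occur only where $V_t=0$.

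Assumptions 1 and 2 alone do not ensure this. Take $J=2$ and $k=1$, with no covariates or censoring. Let $A$ be a fair coin, $M^0=M^1$ uniform on $(0,1)$, and $Z$ standard exponential, all independent. Put
$$
U_1^{1,m}=U_2^{0,m}=Z,\qquad U_1^{0,m}=U_2^{1,m}=\infty.
$$
This is a common shock in the sense of Marshall and Olkin (1967). It describes a vaccine that makes an infection asymptomatic without changing its time.

When $(a_1,a_2)=(1,0)$, conditions 2(iii)–(iv) hold because $Z\ge s$ forces the other process's status to be zero. For every other pair, one of the two processes vanishes. The remaining conditions are immediate. Nevertheless,
$$
F_{1,\mathrm{nat}}^{(1,1,0)}(t)=1-e^{-t},\qquad \Psi^{(1,1,0)}(t)=\tfrac12(1-e^{-2t}).
$$
Replacing $U_2^{0,m}$ by an independent copy of $Z$ preserves the assumptions and the observed law, and changes the CIF to $\Psi^{(1,1,0)}(t)$. Hence the CIF is not identified when ties are unrestricted.

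### 2.3 Stochastic interventional effects

Suppose now that the mediator and the competing events are generated externally, independently of the potential outcomes given $X$. The mediator has density $f^*(m;x)$, absolutely continuous with respect to $P(m;a_k,x)$. The competing events have hazards $\lambda_j^*(s;m,x)$, with total cumulative hazard $\Lambda_{-k}^*(s;m,x)$.

**Corollary 1** (DGFZ, Theorem 2). *Suppose that Assumption 1 holds, and that Assumption 2(i), (ii), (iv) and (v) hold for $\overline a=(a_k,\ldots,a_k)$. Then the type-$k$ CIF under this intervention and treatment $a_k$ is*
$$
\iint\int_0^t e^{-\Lambda_k(s;a_k,m,x)-\Lambda_{-k}^*(s;m,x)}\,d\Lambda_k(s;a_k,m,x)\,f^*(m;x)\,dm\,dP(x).
$$

### 2.4 Separable effects

Here $\overline a$ lists the components of a modified treatment, which produces a mediator $M^{\overline a}$ and a first event of a single type. The dismissible components condition has two parts. First, $M^{\overline a}=M^{a_0}$. Second, the type-$j$ hazard under $\overline a$, given $(M^{\overline a},X)=(m,x)$, equals the type-$j$ hazard under treatment $a_j$, given $(M^{a_j},X)=(m,x)$.

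**Corollary 2** (DGFZ, Theorem 3). *Under Assumption 1 and the dismissible components condition, the type-$k$ CIF under $\overline a$ is $\Psi^{\overline a}(t)$.*

## 3 Efficient estimation and inference

The function $V_t$ also organizes the estimation theory. Write $W=(M,X)$ and $\pi(a;X)=P(A=a\mid X)$, and evaluate (1) at $W$. Let $r_j$ be the density of $P(m;a_0,x)$ with respect to $P(m;a_j,x)$, evaluated at $W$, so that $r_0=1$. Put
$$
v_t=V_t(0),\qquad \eta_t=E(v_t\mid A=a_0,X),\qquad \omega_j=\frac{I(A=a_j)\,r_j}{\pi(a_j;X)}.
$$
For $j\ge1$, define
$$
\theta_j(s)=\frac{\omega_je^{-\Lambda(s)}}{P(T\ge s\mid A=a_j,W)}
=\omega_j\exp\Big[\Lambda_0(s;a_j,W)+\sum_{l\ge1,\,l\ne j}\{\Lambda_l(s;a_j,W)-\Lambda_l(s;a_l,W)\}\Big].
\tag{3}
$$
After an exchange of integrals, the uncentered influence function in Lemma 1 of DGFZ becomes
$$
\phi_t=\sum_{j=1}^J\int_0^t\{I(j=k)-V_t(s)\}\,\theta_j(s)\,\{dN_j(s)-Y(s)\,d\Lambda_j(s)\}+\omega_0(v_t-\eta_t)+\eta_t.
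\tag{4}
$$

Split an independent and identically distributed sample of size $n$ into halves. Fit $\pi,r_j,\lambda_j$ and $\eta_t$ on one half, form $\widehat\phi_t$ from (1), (4) and the last expression in (3), and evaluate it on the other half. Exchange the halves, and let $\widehat\Psi(t)$ be the average of all $n$ values.

**Assumption 3.** The true and fitted cumulative hazards, including those for censoring, have nonnegative densities. The true and fitted $1/\pi$, $r_j$ and $\Lambda_j(t^*;a,W)$ are nonnegative and bounded by a fixed constant. The fitted $\widehat\eta_t$ is nondecreasing in $t$, with values in $[0,1]$.

Let $\|\cdot\|$ be the $L_2(P)$ norm. For either fit, let $e_\pi$ and $e_r$ be the largest errors of $\widehat\pi(a;X)$ and $\widehat r_j$ in this norm, and put
$$
e_\eta=\sup_t\|\widehat\eta_t-\eta_t\|,\qquad e_j=\|D_j\|,\qquad D_j=\sum_{a=0}^1\int_0^{t^*}|\widehat\lambda_j-\lambda_j|(s;a,W)\,ds\quad(0\le j\le J).
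$$

**Theorem 2.** *Suppose that Assumptions 1(iii)–(iv) and 3 hold.*

*(a) The efficient influence function of $\Psi^{\overline a}(t)$ in the nonparametric model is $\phi_t-\Psi^{\overline a}(t)$.*

*(b) The estimator $\widehat\Psi$ is uniformly consistent if, for both fits, one of the following lists of errors is $o_P(1)$: (i) $e_\eta,e_1,\ldots,e_J$; (ii) $e_\pi,e_1,\ldots,e_J$; (iii) $e_\pi,e_r,e_0$ and all but one of $e_1,\ldots,e_J$.*

*(c) If all errors are $o_P(n^{-1/4})$, then $\sqrt n(\widehat\Psi-\Psi^{\overline a})$ converges weakly in $\ell^\infty(0,t^*)$ to a centered Gaussian process with covariance $\operatorname{cov}(\phi_s,\phi_t)$.*

These are versions of Lemma 1 and Theorems 4 and 5 of DGFZ, with two differences. We count the regression $\eta_t$ as a nuisance function, and it replaces the density ratio in (b)(i). We also measure errors in the hazards themselves, so we make no claim for step-function estimators such as Breslow's. Ying (2023) explains why those require a separate condition.

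## 4 Discussion

Equation (6) says that the type-$j$ hazard depends on $\overline a$ only through $a_j$. This is the dismissible components condition, which explains why the natural and separable frameworks give the same functional. Robins et al. (2022) discuss that connection in general.

The two frameworks differ over ties. A modified treatment produces one first event, whereas clocks taken from different treatment arms may ring together. No such tie occurs when $a_1=\cdots=a_J$, because the first clock to ring then represents the first event in one arm. Consequently, the natural mediation effect of DGFZ and the sum of their direct and competing effects are identified even when ties are allowed. By (2), their formula then understates the direct effect and overstates the competing effect by the same amount.

## Supplementary material

### A Proofs of the identification results

#### A.1 From hazards to incidence

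**Lemma 1.** *Let $U_1,\ldots,U_J$ be random times in $(0,\infty]$, with minimum $U$ attained by $\kappa$ of them. Suppose that finite, absolutely continuous cumulative hazards $\Lambda_j$ satisfy*
$$
P(U_j=U\in ds)=P(U\ge s)\,d\Lambda_j(s)\quad\text{on }(0,t],\qquad j=1,\ldots,J.
\tag{5}
$$
*Then, with $V_t$ defined by (1),*
$$P(U_k=U\le t)=V_t(0)+E\{(\kappa-1)V_t(U)\}.$$

*Proof.* On $[0,t]$ we have $dV_t=V_t\,d\Lambda-d\Lambda_k$, and $V_t$ is zero from $t$ onward. Hence
$$
V_t(U)-V_t(0)=\int_0^tI(U\ge s)\Big\{V_t(s)\sum_jd\Lambda_j(s)-d\Lambda_k(s)\Big\}.
$$
Taking expectations and using (5) gives
$$
E\{V_t(U)\}-V_t(0)=\sum_jE\{V_t(U)I(U_j=U)\}-P(U_k=U\le t).
$$
The sum equals $E\{\kappa V_t(U)\}$. ∎

#### A.2 Proof of Theorem 1

*Step 1: the law of the clocks.* Apply Assumption 2(i)–(ii) with $a_0=b$, for either $b\in\{0,1\}$. Given $X$, the joint law of $M^b$ and $(U_j^{a_j,m})_j$ is the same in both arms, and it is a product in arm $b$. This vector of clocks is therefore independent of $(A,M^b)$ given $X$.

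Fix $(m,x)$ and write $Q=P(\cdot\mid X=x)$. The vector keeps its $Q$-law when we condition further on $M^b=m$, with or without $A=b$. By overlap, exceptional sets of $(m,x)$ that are null in one arm are null in both.

*Step 2: the hazards.* Let $dH_j^a(s)=Q(U_j^{a,m}\in ds)/Q(U_j^{a,m}\ge s)$ be the hazard of one clock on its own. By Step 1, Assumption 2(iii)–(iv) with all other statuses equal to zero reads
$$
Q\big(U_j^{a_j,m}=U^{\overline a,m}\in ds\big)=Q\big(U^{\overline a,m}\ge s\big)\,dH_j^{a_j}(s)\qquad\text{for all }\overline a\text{ and }j.
\tag{6}
$$
Take $\overline a=(a,\ldots,a)$. By Step 1 and Assumption 2(v), equation (6) then says that $dH_j^a$ is the hazard of $N_j^A$ among event-free subjects with $(A,M,X)=(a,m,x)$. By Assumption 1(ii), it remains the hazard among those who are also uncensored. By Assumption 1(iii)–(iv), these subjects form the observed risk set, which has positive probability. Thus $H_j^a=\Lambda_j(\cdot\,;a,m,x)$.

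*Step 3: the incidence.* For general $\overline a$, equation (6) is now hypothesis (5). By Step 1, Lemma 1 applies conditionally on $(M^{a_0},X)=(m,x)$. This pair has law $dP(m;a_0,x)\,dP(x)$ by Assumption 1(i) and (iv). Averaging over it gives (2). ∎

#### A.3 Proofs of Corollaries 1 and 2

For Corollary 1, Steps 1 and 2 with $b=a_k$, $j=k$ and $\overline a=(a_k,\ldots,a_k)$ use only the stated assumptions. They show that $U_k^{a_k,m}$ has cumulative hazard $\Lambda_k(\cdot\,;a_k,m,x)$ given $X=x$. Given $X$ and the drawn mediator, the first external event time is independent of this clock and has cumulative hazard $\Lambda_{-k}^*$. These two times satisfy (5) and almost surely do not tie in $(0,t]$. Apply Lemma 1 and average against $f^*(m;x)\,dm\,dP(x)$. ∎

For Corollary 2, Assumption 1(i) lets us add $A=a_j$ to the conditioning in the type-$j$ hazard under treatment $a_j$. As in Step 2, Assumption 1(ii)–(iv) identifies that hazard as $\lambda_j(\cdot\,;a_j,m,x)$. Dismissibility is then (5) for the type-specific first-event times under $\overline a$, given $(M^{a_0},X)=(m,x)$. At most one of these times is finite. Apply Lemma 1 and average as in Step 3. ∎

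### B Proof of Theorem 2

#### B.1 The remainder

Hold the fitted functions fixed. Integrating $d(e^{-\Lambda}\widehat V_t)$ from $u$ to $t$, with $d\widehat V_t=\widehat V_t\,d\widehat\Lambda-d\widehat\Lambda_k$, gives
$$
V_t(u)-\widehat V_t(u)=\sum_{j=1}^J\int_u^te^{-\{\Lambda(s)-\Lambda(u)\}}\{I(j=k)-\widehat V_t(s)\}\,d(\Lambda_j-\widehat\Lambda_j)(s).
\tag{7}
$$
This is the Duhamel equation (Gill and Johansen, 1990), a standard tool for remainders of survival estimators; compare Westling et al. (2024). It implies $|\widehat V_t-V_t|\le\sum_{j\ge1}D_j$.

We have $E\{\omega_jh(W)\}=E\{\omega_0h(W)\}$ for bounded $h$, and $E\{\theta_j(s)Y(s)\mid A,W\}=\omega_je^{-\Lambda(s)}$. Hence (7) at $u=0$ yields
$$
\Psi^{\overline a}(t)=E(\omega_0v_t)=E(\omega_0\widehat v_t)+\sum_{j=1}^JE\int_0^t\{I(j=k)-\widehat V_t\}\,\theta_jY\,d(\Lambda_j-\widehat\Lambda_j).
$$
In $P\widehat\phi_t$ we may replace $dN_j$ by $Y\,d\Lambda_j$, because $\widehat\theta_j$ vanishes unless $A=a_j$. Subtract the preceding display, and use $E\widehat\eta_t=E(\omega_0\widehat\eta_t)$ and $E\{(\widehat\omega_0-\omega_0)(v_t-\eta_t)\}=0$. This gives
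$$
\begin{aligned}
P\widehat\phi_t-\Psi^{\overline a}(t)={}&\sum_{j=1}^JE\int_0^t\{I(j=k)-\widehat V_t\}(\widehat\theta_j-\theta_j)\,Y\,d(\Lambda_j-\widehat\Lambda_j)\\
&+E\big[(\widehat\omega_0-\omega_0)\{(\widehat v_t-v_t)-(\widehat\eta_t-\eta_t)\}\big].
\end{aligned}
$$
The last expression in (3) does not involve the type-$j$ hazard. Assumption 3 and the Cauchy–Schwarz inequality therefore give
$$
\sup_t|P\widehat\phi_t-\Psi^{\overline a}(t)|\lesssim e_\pi e_\eta+\sum_{j=1}^Je_j\Big(e_\pi+e_r+\sum_{0\le l\le J,\ l\ne j}e_l\Big),
\tag{8}
$$
where $\lesssim$ hides a constant depending only on $J$ and the bound in Assumption 3.

#### B.2 The influence function

Let $dP_\epsilon=(1+\epsilon g)\,dP$, with $g$ bounded and $Pg=0$. Conditional probabilities and densities change by factors $1+O(\epsilon)$, uniformly, and hence so do $\pi$, $r_j$ and $\lambda_j$. By (7), $v_t$ and $\eta_t$ change by $O(\epsilon)$.

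Apply (8) with $P_\epsilon$ as the truth and the nuisance functions of $P$ as the fit. The functional at $P_\epsilon$ equals
$$P_\epsilon\phi_t+O(\epsilon^2)=\Psi^{\overline a}(t)+\epsilon P(\phi_tg)+O(\epsilon^2).$$
Bounded scores are dense among centered square-integrable functions, which proves (a).

#### B.3 Consistency and weak convergence

We use two standard results. For a class $\mathcal F$ of measurable functions, let
$$\mathcal J(\delta)=\int_0^\delta\{1+\log N_{[\,]}(\epsilon,\mathcal F,L_2(P))\}^{1/2}\,d\epsilon,$$
where $N_{[\,]}$ is the bracketing number. If $\mathcal J(1)<\infty$, then $\mathcal F$ is Donsker (van der Vaart, 1998, Theorem 19.5). If $|f|\le B$ and $\|f\|<\delta$ throughout $\mathcal F$, then
$$
E^*\sup_{f\in\mathcal F}\sqrt n\,|(\mathbb P_n-P)f|\lesssim\mathcal J(\delta)\Big\{1+\frac{B\,\mathcal J(\delta)}{\delta^2\sqrt n}\Big\}
\tag{9}
$$
(van der Vaart and Wellner, 1996, Lemma 3.4.2).

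Since $V_t(s)$ is nondecreasing in $t$, expanding (4) writes both $\phi_t$ and $\widehat\phi_t$ as signed sums of a fixed number of functions $f_t$. Each is nondecreasing in $t$, with values in a fixed interval $[0,B]$. Divide the range of $t$ into at most $1+B^2/\epsilon^2$ intervals on which $Pf_t$ varies by at most $\epsilon^2/B$. On each interval, the infimum and supremum of $f_t$ form a bracket of $L_2(P)$ size at most $\epsilon$. Thus $\{\phi_t\}$ and $\{\widehat\phi_t-\phi_t\}$ have polynomial bracketing numbers, uniformly over the fit.

On either half of the sample, condition on the other half and write
$$
\mathbb P_n\widehat\phi_t-\Psi^{\overline a}(t)=(\mathbb P_n-P)\phi_t+(\mathbb P_n-P)(\widehat\phi_t-\phi_t)+\{P\widehat\phi_t-\Psi^{\overline a}(t)\}.
$$
By (9), the first two terms are uniformly $O_P(n^{-1/2})$. All the errors are bounded, so (8) is $o_P(1)$ in each case of (b). This proves (b).

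Under (c), the bound (8) is $o_P(n^{-1/2})$. Replacing the factors of (4) one at a time gives
$$\sup_t\|\widehat\phi_t-\phi_t\|\lesssim e_\pi+e_r+e_\eta+\sum_{j=0}^Je_j=o_P(1).$$
Letting $n\to\infty$ and then $\delta\to0$ in (9) shows that the second term is uniformly $o_P(n^{-1/2})$. Combining the halves leaves the full-sample empirical process over the Donsker class $\{\phi_t\}$, which proves (c). ∎
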